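\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short convergence proof for the inertial stochastic Tseng algorithm}
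\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nguyen and Vinh on the almost sure
convergence of an inertial stochastic forward-backward-forward method in
Hilbert spaces. One explicit positive supermartingale handles both the
general and the uniformly monotone case. The proof calls on neither the
Robbins--Siegmund theorem nor stopping times, and it needs no result on
stochastic quasi-Fej\'er sequences or on the maximality of a sum. The
underlying inequality also yields the $\mathcal O(1/n)$ rate under strong
monotonicity and an ergodic gap bound for saddle point problems.
\end{abstract}

\noindent{\bf Mathematics Subject Classifications (2010)}: 47H05, 60G42, 90C15, 90C25.

\section{Introduction}

Let $\HH$ be a separable real Hilbert space. We are concerned with the inclusion
\begin{equation}\label{e:prob}
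\text{find } p\in\HH \text{ such that } 0\in Ap+Bp,
\end{equation}
in which $A\colon\HH\to2^{\HH}$ is maximally monotone and $B\colon\HH\to\HH$
is monotone and Lipschitz continuous. Variational inequalities, composite
convex minimization and convex-concave saddle point problems can be written
in this form; see \cite{BC}.

The forward-backward method \cite{LM} solves \eqref{e:prob} when $B$ is
cocoercive. Tseng \cite{Tseng} removed this restriction by adding a second
forward step:
\[
y_n=(\Id+\lambda A)^{-1}(x_n-\lambda Bx_n),\qquad
x_{n+1}=y_n-\lambda(By_n-Bx_n).
\]
Stochastic versions of this method are studied in \cite{Vu,BMSV,CSSV,NV}.
The version of Nguyen and Vinh \cite{NV} has an inertial term, and only its
second estimate of $B$ has to be unbiased. Their main theorem
\cite[Theorem~3.5]{NV} asserts almost sure weak convergence in general, and
almost sure strong convergence under uniform monotonicity.

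The proof in \cite{NV} rests on the Robbins--Siegmund theorem \cite{RS}, a
convergence principle for stochastic quasi-Fej\'er sequences
\cite[Proposition~2.3]{CP}, and the maximal monotonicity of $A+B$. The first
two tools also underlie \cite{Vu,BMSV}. The recent abstract scheme of
\cite{CM} likewise relies on a general convergence theorem for stochastic
iterations and on a sum theorem.

Our aim is to prove the full theorem without these tools. The main
observation is that, relative to $V_n=1+\|x_n-p\|^2\geq1$, every additive
error is bounded by a multiplicative one. The noise, the inertia and the
descent term can then be placed in a single exponential factor, and $V_n$
times this factor is a positive supermartingale. Its convergence is the only
probabilistic limit theorem we need.

Section~2 lists the textbook facts that we use. In Section~3, Lemma~\ref{l:step}
and Theorem~\ref{t:main} make up the whole proof; the rate in the strongly
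monotone case is then deduced from the same lemma. Section~4 applies that
lemma to saddle point problems.

\section{Preliminaries}

We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the
norm of $\HH$, and $\rightharpoonup$ for weak convergence.

\begin{definition}
Let $M\colon\HH\to2^\HH$.
\begin{enumerate}
\item[(1)] $M$ is monotone if $\scal{u-v}{x-y}\geq0$ whenever $u\in Mx$ and
$v\in My$. It is maximally monotone if, in addition, it has no proper
monotone extension.
\item[(2)] $M$ is uniformly monotone if $\scal{u-v}{x-y}\geq\phi(\|x-y\|)$
whenever $u\in Mx$ and $v\in My$, for some increasing
$\phi\colon[0,+\infty[\,\to[0,+\infty]$ vanishing only at $0$. It is
$\mu$-strongly monotone, with $\mu>0$, if one can take $\phi(t)=\mu t^2$.
\end{enumerate}
\end{definition}

The first lemma is what makes the algorithm well defined.

\begin{lemma}[Minty \cite{Minty}]\label{l:minty}
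If $A$ is maximally monotone and $\lambda>0$, then
$J_{\lambda A}=(\Id+\lambda A)^{-1}$ is a single-valued nonexpansive mapping
defined on all of $\HH$.
\end{lemma}

A bounded sequence in $\HH$ has a weak sequential cluster point, and it
converges weakly if it has only one. A pointwise weak limit of $\HH$-valued
random variables is a random variable, because its coordinates in an
orthonormal basis are measurable.

All random variables are defined on a probability space
$(\Omega,\FF,\mathsf P)$. Conditional expectations have their usual extended
meaning: $\E[X|\mathcal A]$ is defined when $X\geq0$ or
$\E[\|X\|\,|\mathcal A]<+\infty$ almost surely (a.s.), and
$\mathcal A$-measurable factors can be taken out of it.

\begin{lemma}[Doob; see {\cite[Chapter~11]{Williams}}]\label{l:doob}
Let $(Z_n)_{n\geq n_0}$ be nonnegative and adapted to a filtration $(\FF_n)$.
If $\E Z_{n_0}<+\infty$ and $\E[Z_{n+1}|\FF_n]\leq Z_n$ a.s.\ for all
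$n\geq n_0$, then $(Z_n)$ converges a.s.\ to a finite limit.
\end{lemma}

\section{Main results}

We work in the setting of \cite{NV}.

\begin{assumption}\label{a:1}
The following conditions are in force throughout.
\begin{enumerate}
\item[(A1)] $B\colon\HH\to\HH$ is monotone and $L$-Lipschitz continuous, with $L>0$.
\item[(A2)] $A\colon\HH\to2^\HH$ is maximally monotone.
\item[(A3)] The set $\PP=\zer(A+B)$ of solutions to \eqref{e:prob} is nonempty.
\end{enumerate}
\end{assumption}

\begin{algorithm}[{\cite[Algorithm~3.2]{NV}}]\label{alg}
Fix $\theta\in[0,1]$, step sizes $\lambda_n>0$, numbers $\epsilon_n\geq0$ with
$\sum_n\epsilon_n<+\infty$, and square integrable $\HH$-valued random
variables $x_{-1},x_0$. For $n\in\NN$, put
$\alpha_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\alpha_n=\theta$
if $x_n=x_{n-1}$, and compute
\begin{equation}\label{e:alg}
\left\lfloor
\begin{array}{l}
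w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=J_{\lambda_nA}(w_n-\lambda_nr_n),\\
x_{n+1}=y_n-\lambda_n(s_n-r_n).
\end{array}\right.
\end{equation}
Here $r_n$ and $s_n$ are random vectors such that $\E[s_n|\FF_n]=By_n$, where
$\FF_n=\sigma(x_{-1},x_0,r_0,\ldots,x_n,r_n)$.
\end{algorithm}

\begin{remark}
We record three facts about the iteration.
\begin{enumerate}
\item[(1)] The inertial step satisfies $\|w_n-x_n\|\leq\epsilon_n$.
\item[(2)] The vectors $w_n$, $y_n$ and $u_n=(w_n-y_n)/\lambda_n-r_n+By_n$ are
$\FF_n$-measurable. The last two lines of \eqref{e:alg} give, respectively,
\begin{equation}\label{e:u}
u_n\in(A+B)y_n\qquad\text{and}\qquad \E[x_{n+1}-w_n|\FF_n]=-\lambda_nu_n .
\end{equation}
\item[(3)] The noise will be measured by the $\FF_n$-measurable variable
\[
\delta_n=\lambda_n^2\big(\|r_n-Bw_n\|^2+\E[\|s_n-By_n\|^2|\FF_n]\big).
\]
\end{enumerate}
\end{remark}

\begin{lemma}\label{l:step}
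Let $\eta\in\left]0,1\right[$, and let $n$ be such that $\lambda_nL\leq1-\eta$
and $\delta_n<+\infty$ a.s. For $p\in\HH$, set
$D_n=\eta\|w_n-y_n\|^2+2\lambda_n\scal{u_n}{y_n-p}$. Then
\begin{equation}\label{e:step}
\E[\|x_{n+1}-p\|^2|\FF_n]\leq\|w_n-p\|^2-D_n+\delta_n/\eta\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Expanding both squares on the left around $y_n$ gives
\begin{equation}\label{e:id}
\|x_{n+1}-p\|^2-\|w_n-p\|^2
=\|x_{n+1}-y_n\|^2-\|w_n-y_n\|^2+2\scal{x_{n+1}-w_n}{y_n-p}.
\end{equation}
Let $e_n=\lambda_n(r_n-Bw_n)-\lambda_n(s_n-By_n)$. Its first term is
$\FF_n$-measurable and its second has conditional mean zero, so
$\E[\|e_n\|^2|\FF_n]=\delta_n$. Since $x_{n+1}-y_n=\lambda_n(Bw_n-By_n)+e_n$,
the convexity of the square yields
\[
\|x_{n+1}-y_n\|^2\leq\big((1-\eta)\|w_n-y_n\|+\|e_n\|\big)^2
\leq(1-\eta)\|w_n-y_n\|^2+\|e_n\|^2/\eta .
\]
Insert this in \eqref{e:id}, condition on $\FF_n$, and use \eqref{e:u}.
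\end{proof}

\begin{theorem}[{\cite[Theorem~3.5]{NV}}]\label{t:main}
The iterates of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item[\rm(i)] Suppose that $(\lambda_n)$ lies in
$\left]\epsilon,(1-\epsilon)/L\right[$ for some $\epsilon>0$ and that
\[
\sum_{n\in\NN}\|r_n-Bw_n\|^2<+\infty\quad\text{and}\quad
\sum_{n\in\NN}\E[\|s_n-By_n\|^2|\FF_n]<+\infty\quad\text{a.s.}
\]
Then $(x_n)$ converges weakly a.s.\ to a $\PP$-valued random variable.
\item[\rm(ii)] Suppose that $A$ or $B$ is uniformly monotone, that
$\sum_n\lambda_n=+\infty$ and $\sum_n\lambda_n^2<+\infty$, and that
\[
\sum_{n\in\NN}\lambda_n^2\|r_n-Bw_n\|^2<+\infty\quad\text{and}\quad
\sum_{n\in\NN}\lambda_n^2\E[\|s_n-By_n\|^2|\FF_n]<+\infty\quad\text{a.s.}
\]
Then \eqref{e:prob} has a unique solution, and $(x_n)$ converges strongly to it a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\sum_n\delta_n<+\infty$ a.s., and there are
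$\eta\in\left]0,1\right[$ and $n_0$ such that $\lambda_nL\leq1-\eta$ for
$n\geq n_0$. We consider only such $n$. Fix $p\in\PP$. Then $D_n\geq0$ by
\eqref{e:u} and the monotonicity of $A+B$. Put
\[
V_n=1+\|x_n-p\|^2,\qquad c_n=\epsilon_n+\epsilon_n^2+\delta_n/\eta .
\]
Since $\|w_n-p\|\leq\|x_n-p\|+\epsilon_n$, $2\|x_n-p\|\leq V_n$ and
$1\leq V_n$, Lemma~\ref{l:step} gives
\[
\E[V_{n+1}|\FF_n]\leq(1+c_n)V_n-D_n\leq V_n\exp(c_n-D_n/V_n).
\]
The variables $V_n$, $D_n$ and $c_n$ are $\FF_n$-measurable. Hence
\begin{equation}\label{e:Z}
Z_n=\frac{V_n}{V_{n_0}}\exp\bigg(\sum_{k=n_0}^{n-1}\Big(\frac{D_k}{V_k}-c_k\Big)\bigg)
\end{equation}
is a positive supermartingale with $Z_{n_0}=1$. By Lemma~\ref{l:doob} and the
a.s.\ summability of $(c_n)$, the product $V_n\exp(\sum_{k=n_0}^{n-1}D_k/V_k)$
has a finite limit a.s. As $V_n\geq1$, the nonnegative series $\sum_kD_k/V_k$
converges. Therefore $(V_n)$ converges. In particular it is bounded, and so
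$\sum_nD_n<+\infty$. Thus, for each $p\in\PP$, almost surely,
\begin{equation}\label{e:key}
(\|x_n-p\|)\text{ converges},\qquad w_n-y_n\to0,\qquad
\sum_n\lambda_n\scal{u_n}{y_n-p}<+\infty .
\end{equation}
Since $\epsilon_n\to0$, this also gives $x_n-y_n\to0$.

\smallskip
(i) Let $Q$ be a countable dense subset of $\PP$. Fix an outcome in an event
of probability one on which $\delta_n\to0$ and \eqref{e:key} holds for all
$p\in Q$. Then $(x_n)$ is bounded, and $u_n\to0$ because
\[
\epsilon\|u_n\|\leq\|w_n-y_n+\lambda_n(By_n-Bw_n)+\lambda_n(Bw_n-r_n)\|
\leq2\|w_n-y_n\|+\sqrt{\delta_n}.
\]
Suppose that $x_{n_k}\rightharpoonup q$, so that $y_{n_k}\rightharpoonup q$.
With $\gamma=1/(2L)$, put $z=J_{\gamma A}(q-\gamma Bq)$ and
$v=2L(q-z)-Bq+Bz$. Then $v\in(A+B)z$, and monotonicity gives
\begin{equation}\label{e:test}
0\leq\lim_{k\to\infty}\scal{u_{n_k}-v}{y_{n_k}-z}=-\scal{v}{q-z}\leq-L\|q-z\|^2 .
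\end{equation}
Hence $z=q$ and $v=0$, that is, $q\in\PP$.

Now let $q$ and $q'$ be weak sequential cluster points of $(x_n)$. For
$p,p'\in Q$, the sequence
\[
2\scal{x_n}{p-p'}=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2
\]
converges, so $\scal{q-q'}{p-p'}=0$. As $q,q'\in\PP$, we may let $p\to q$ and
$p'\to q'$, which gives $q=q'$. Thus $(x_n)$ converges weakly to a point of
$\PP$. The limit, extended by a fixed solution outside the chosen event, is a
$\PP$-valued random variable.

\smallskip
(ii) The operator $A+B$ is uniformly monotone, with modulus $\phi$ say. Hence
$\PP$ is a singleton $\{p\}$. By \eqref{e:key}, almost surely,
$\sum_n\lambda_n\phi(\|y_n-p\|)<+\infty$, and $\|x_n-p\|$ and $\|y_n-p\|$ have
a common limit $d$. If $d>0$, then $\phi(\|y_n-p\|)\geq\phi(d/2)>0$ for all
large $n$, which contradicts $\sum_n\lambda_n=+\infty$. So $d=0$.
\end{proof}

\begin{remark}
Let us compare the proof with earlier work and indicate what it borrows.
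\begin{enumerate}
\item[(1)] Reading Tseng's method as an inexact proximal step, through
\eqref{e:u} and \eqref{e:id}, is due to Solodov and Svaiter \cite{SS} in the
deterministic case. Here it lets us merge the two errors into the one vector
$e_n$. The cross terms of \cite[Lemma~3.4]{NV} never arise, and the two cases
of the theorem need no separate estimates.
\item[(2)] Dividing out multiplicative errors goes back to Robbins and
Siegmund \cite{RS}. The standard proof of their theorem, reproduced in
\cite[Section~3]{NP}, then subtracts the additive errors. This loses
positivity, which is restored by a family of stopping times. The process
\eqref{e:Z} is positive from the outset. The same few lines prove their
theorem: for nonnegative adapted sequences with
$\E[z_{n+1}|\FF_n]\leq(1+\gamma_n)z_n+\beta_n-\theta_n$, take $V_n=1+z_n$,
$c_n=\gamma_n+\beta_n$ and $D_n=\theta_n$. Adding $1$ to a Lyapunov function
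is a familiar device; see, e.g., \cite{LP}. We know of no reference for
\eqref{e:Z}, although so elementary a construction may have been noticed
before.
\item[(3)] Inequality \eqref{e:test} is a variant of Minty's device of testing
monotonicity against a point supplied by a resolvent. It replaces the sum
theorem and the weak-strong closedness of maximally monotone graphs. Since we
work directly with $(y_n,u_n)$, the auxiliary sequence of exact
forward-backward steps in \cite{NV} is not needed either.
\item[(4)] The uniqueness of the cluster point is Opial's argument
\cite{Opial}, and the countable dense set is used as in \cite{CP}. We pass to
the limit only in the identity $\scal{q-q'}{p-p'}=0$. This avoids the step of
\cite{CP} that extends the convergence of distances from $Q$ to $\PP$.
\item[(5)] In (ii), the condition $\sum_n\lambda_n^2<+\infty$ served only to
ensure that $\limsup_n\lambda_n<1/L$, and may be replaced by it.
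\end{enumerate}
\end{remark}

Under strong monotonicity, Lemma~\ref{l:step} and an induction give the rate
of convergence.

\begin{theorem}\label{t:rate}
Suppose that $A$ or $B$ is $\mu$-strongly monotone, and let $p$ be the
solution to \eqref{e:prob}. Let $\alpha\in\left]1/2,1\right]$, $a>0$ and
$\tau>1$. Suppose that $\lambda_n=4a/(\mu n^\alpha)$ for $n\geq1$, that
$\epsilon_n=\mathcal O(n^{-\tau})$, and that
$\sup_n\E\big[\|r_n-Bw_n\|^2+\|s_n-By_n\|^2\big]<+\infty$. Then
\[
\E\|x_n-p\|^2=\mathcal O(n^{-\rho}),\qquad\text{where}\quad
\rho=\begin{cases}
\min\{\alpha,2(\tau-\alpha)\}&\text{if }\alpha<1,\\
\min\{1,2(\tau-1),a\}&\text{if }\alpha=1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $m_n=\E\|x_n-p\|^2$ and $\gamma_n=\mu\lambda_n$. Each $m_n$ is finite by
induction, since $B$ and $J_{\lambda_nA}$ are Lipschitz continuous and the
errors are square integrable. Choose $n_1\geq1$ such that
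$\lambda_nL\leq1/2$, $\gamma_n\leq1/4$ and $\rho/n\leq an^{-\alpha}$ for
$n\geq n_1$. For these $n$ and $\eta=1/2$, strong monotonicity gives
\[
D_n\geq2\gamma_n\big(\|w_n-y_n\|^2+\|y_n-p\|^2\big)\geq\gamma_n\|w_n-p\|^2 .
\]
Both $\epsilon_n^2/\gamma_n=\mathcal O(n^{\alpha-2\tau})$ and
$\E\delta_n=\mathcal O(n^{-2\alpha})$ are $\mathcal O(n^{-\alpha-\rho})$.
By \eqref{e:step} and Young's inequality, there is therefore $b>0$ such that,
for $n\geq n_1$,
\[
m_{n+1}\leq(1-\gamma_n)\Big(\big(1+\tfrac{\gamma_n}2\big)m_n
+\big(1+\tfrac2{\gamma_n}\big)\epsilon_n^2\Big)+2\E\delta_n
\leq(1-2an^{-\alpha})m_n+bn^{-\alpha-\rho}.
\]
Take $M\geq b/a$ with $m_{n_1}\leq Mn_1^{-\rho}$. If $n\geq n_1$ and
$m_n\leq Mn^{-\rho}$, then
\[
m_{n+1}\leq Mn^{-\rho}(1-an^{-\alpha})\leq Mn^{-\rho}(1-\rho/n)\leq M(n+1)^{-\rho},
\]
because $(1+t)^{-\rho}\geq1-\rho t$ for $t\geq0$. The claim follows by induction.
\end{proof}

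\begin{remark}
Theorem~\ref{t:rate} contains \cite[Theorem~3.8]{NV}.
\begin{enumerate}
\item[(1)] With $\beta=\min\{2\alpha,\tau\}$, the exponent obtained there is
$\beta-\alpha$ if $\alpha<1$ and $\min\{a,\beta-1\}$ if $\alpha=1$. Neither
exceeds $\rho$. The restriction $a\leq\beta$ and the logarithmic factor at
$a=\beta-1$ disappear. In particular, the rate is $\mathcal O(1/n)$ when
$\alpha=1$, $a\geq1$ and $\tau\geq3/2$.
\item[(2)] The final induction is the classical one for recursions of Chung's
type \cite{Chung}. It takes the place of \cite[Lemma~3.7]{NV}.
\end{enumerate}
\end{remark}

\section{Saddle point problem}

Lemma~\ref{l:step} does not require $p$ to be a solution. For this reason it
also bounds the primal-dual gap, which is treated by a separate computation
in \cite[Section~4]{NV}.

\begin{problem}\label{p:saddle}
Let $\GG_1,\GG_2$ be separable real Hilbert spaces and let
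$K\colon\GG_1\to\GG_2$ be bounded and linear. Let $f$ on $\GG_1$ and $g$ on
$\GG_2$ be proper, lower semicontinuous and convex, and let $g^*$ be the
conjugate of $g$. Let $h\colon\GG_1\to\RR$ and $\ell\colon\GG_2\to\RR$ be
convex and differentiable, with gradients that are Lipschitz continuous with
constants $L_h,L_\ell>0$. The task is to find a saddle point of
\[
G(x,v)=f(x)+h(x)+\scal{Kx}{v}-g^*(v)-\ell(v),
\]
assuming that a saddle point $p^\star$ exists.
\end{problem}

On $\HH=\GG_1\times\GG_2$, the operators
\[
A(x,v)=\partial f(x)\times\partial g^*(v),\qquad
B(x,v)=\big(\nabla h(x)+K^*v,\ \nabla\ell(v)-Kx\big)
\]
satisfy Assumption~\ref{a:1} with $L=\max\{L_h,L_\ell\}+\|K\|$, and $\PP$ is
the set of saddle points. We run Algorithm~\ref{alg} in this space, so that
$x_n$ and $y_n$ are now primal-dual pairs. For $p=(x,v)\in\dom f\times\dom g^*$,
the gap is the convex function $\Gamma_p(x',v')=G(x',v)-G(x,v')$.

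\begin{theorem}\label{t:gap}
Let $\eta\in\left]0,1\right[$. Suppose that $\lambda_nL\leq1-\eta$ for all $n$
and that $C=\eta^{-1}\sum_n\E\delta_n<+\infty$. Let
$p\in\dom f\times\dom g^*$, and set
\[
S=\sum_{n\in\NN}\epsilon_n,\qquad
R=\big(\E\|x_0-p^\star\|^2+C\big)^{1/2}+\|p-p^\star\|,\qquad
\hat y_N=\frac{\sum_{n=0}^N\lambda_ny_n}{\sum_{n=0}^N\lambda_n}.
\]
Then, for every $N\in\NN$,
\[
\E\,\Gamma_p(\hat y_N)\leq\frac{\E\|x_0-p\|^2+C+2RS+S^2}{2\sum_{n=0}^N\lambda_n}.
\]
\end{theorem}

\begin{proof}
As in Theorem~\ref{t:rate}, all the vectors involved are square integrable.
Write $\|\cdot\|_2$ for the $L^2$ norm, $S_n=\sum_{k<n}\epsilon_k$ and
$R_n=(\E\|x_0-p^\star\|^2+\eta^{-1}\sum_{k<n}\E\delta_k)^{1/2}$.
If $\|x_n-p^\star\|_2\leq R_n+S_n$, which holds for $n=0$, then
\eqref{e:step} at $p^\star$ gives
\[
\|x_{n+1}-p^\star\|_2^2\leq(R_n+S_{n+1})^2+R_{n+1}^2-R_n^2\leq(R_{n+1}+S_{n+1})^2 .
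\]
Hence $\|x_n-p\|_2\leq R+S_n$ for all $n$, and
\[
\|w_n-p\|_2^2\leq(\|x_n-p\|_2+\epsilon_n)^2
\leq\|x_n-p\|_2^2+2R\epsilon_n+S_{n+1}^2-S_n^2 .
\]
Write $y_n=(x',v')$. By \eqref{e:u}, the components of $u_n$ are subgradients
of $G(\cdot,v')$ at $x'$ and of $-G(x',\cdot)$ at $v'$. Adding the two
subgradient inequalities gives $\Gamma_p(y_n)\leq\scal{u_n}{y_n-p}$. Thus
\eqref{e:step} at $p$ yields
\[
2\lambda_n\E\,\Gamma_p(y_n)\leq\|x_n-p\|_2^2-\|x_{n+1}-p\|_2^2
+\E\delta_n/\eta+2R\epsilon_n+S_{n+1}^2-S_n^2 .
\]
Sum over $n\leq N$ and use the convexity of $\Gamma_p$.
\end{proof}

\begin{remark}
The bound has the same order as \cite[Theorem~4.3]{NV}, namely
$\mathcal O(1/N)$ when $\inf_n\lambda_n>0$. The two statements differ in two
respects.
\begin{enumerate}
\item[(1)] Here $\alpha_n$ is computed from the primal-dual pair rather than
from its primal part, so that $\|w_n-x_n\|\leq\epsilon_n$ holds in the product
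space.
\item[(2)] The constant is different, and contains an additive term due to the
inertia. Some such term is necessary. Take $\GG_1=\GG_2=\RR$, $f=g^*=0$, $K=0$,
$h=\ell=|\cdot|^2/2$, exact evaluations of $B$, $x_0=p=(0,0)$,
$x_{-1}=(1,0)$ and $\theta,\epsilon_0>0$. Then $\|x_0-p\|^2+C=0$, whereas
$\Gamma_p(\hat y_0)=(1-\lambda_0)^2\alpha_0^2/2>0$.
\end{enumerate}
\end{remark}

\end{document}
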